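\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}
\title{Adam Generates Its Own\\ Counterexamples to Bock's Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Does Adam ever meet the gradients that refute Bock's conjecture? Akrout and Tweed disproved that conjecture, the missing lemma in Kingma and Ba's regret analysis, by feeding Adam the hand-picked sequence $g_t=1/\sqrt t$, and they repaired it with a factor of order $\sqrt{\log T}$. We show that Adam produces gradients of this kind by itself. In noiseless linear regression with sign-symmetric inputs of bounded density and support, the conjecture fails with probability one, in every coordinate, from every non-optimal start, and for all the hyperparameters it covers. It fails by a factor of exact order $\sqrt{\log T}$, and Kingma and Ba's regret bound fails with it. The conjecture also fails almost surely along bounded whole-batch trajectories on generic smooth losses, convex or not, if the gradients carry arbitrarily small random relative errors.
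\end{abstract}

\section{Introduction}

Lemma 10.4 of Kingma and Ba \cite{kb} bounds a sum, $s_T$, that appears in their analysis of Adam's regret. Bock et al.\ \cite{bock} were unable to prove the lemma and restated it as a conjecture. Akrout and Tweed \cite{at} refuted it, and proved a substitute with an extra factor of order $\sqrt{\log T}$. Their counterexample prescribes the gradients in advance. In learning, though, each gradient depends on where the optimizer has moved, so one might hope that the conjecture is true of the sequences Adam generates on a fixed, well-behaved problem. We will show that it fails almost surely on some of the simplest such problems, and that the whole of the extra factor is needed there.

We use the same form of Adam as \cite{at}, given in Algorithm~\ref{alg}. Its vectors lie in $\mathbb R^d$, and lines 3--6 act element-wise. There is no stabilizing constant in the denominator of line 6.

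\begin{algorithm}
\caption{Adam}\label{alg}
\begin{algorithmic}[1]
\Require $\eta>0$; $\beta_1,\beta_2\in(0,1)$; $\lambda_m,\lambda_g\in(0,1]$; start $\theta_0$; losses $f_t$; $m_0=v_0=0$.
\For{$t=1,2,\dots$}
\State $g_t=\nabla f_t(\theta_{t-1})$
\State $m_t=\beta_1\lambda_m^{t-1}m_{t-1}+(1-\beta_1\lambda_g^{t-1})g_t$
\State $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$
\State $\widehat m_t=m_t/(1-\beta_1^t)$, \ $\widehat v_t=v_t/(1-\beta_2^t)$
\State $\theta_t=\theta_{t-1}-(\eta/\sqrt t)\,\widehat m_t/\sqrt{\widehat v_t}$
\EndFor
\end{algorithmic}
\end{algorithm}

A second subscript $i$ picks out a coordinate, and we drop it when only one coordinate is in play. All vector norms are Euclidean. In each coordinate we assume $g_1\ne0$, put $g_{1:T}=[g_1,\dots,g_T]$, and define
\[
s_T\triangleq\sum_{t=1}^T\frac{\widehat m_t^2}{\sqrt{t\,\widehat v_t}}.
\]

\textbf{Bock's conjecture.} \textit{Suppose $\lambda_m=\lambda_g<1$ and $\gamma\triangleq\beta_1^2/\sqrt{\beta_2}<1$. Then in each coordinate}
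\begin{equation}\label{bock}
s_T\le\frac{2}{(1-\gamma)\sqrt{1-\beta_2}}\,\norm{g_{1:T}}.
\end{equation}

Our standing assumption is that
\begin{equation}\label{standing}
\lambda_m<1\quad\text{or}\quad\beta_1^2<\beta_2 .
\end{equation}
This covers the conjecture, the range treated in \cite{at}, and the usual settings with constant momentum.

We write $c,C$ for positive constants that may change from line to line. They never depend on $t$ or $T$, but in statements about a single trajectory they may depend on that trajectory. The relation $a_T\asymp b_T$ means $c\,b_T\le a_T\le C\,b_T$ for $T\ge2$. We call a coordinate \textit{logarithmic} if
\[
s_T\asymp\log T\quad\text{and}\quad\norm{g_{1:T}}^2\asymp\log T .
\]
In a logarithmic coordinate $s_T/\norm{g_{1:T}}\asymp\sqrt{\log T}$. So \eqref{bock} is false for all large $T$, whatever constant is put on its right-hand side, and the bound of \cite{at} is attained up to a constant.

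\section{A counterexample on a parabola}

The mechanism is easiest to see in the limit used in \cite{at}, namely $\beta_1=\beta_2\to0$. Let $d=1$ and $f_t(\theta)=\theta^2/2$. Then $g_t=\theta_{t-1}$ and
\[
\theta_t=\theta_{t-1}-(\eta/\sqrt t)\operatorname{sign}\theta_{t-1}.
\]
Take $|\theta_0|\le\eta$, avoiding the countably many starts that lead exactly to $0$. Induction gives $|\theta_t|\le\eta/\sqrt t$, so the gradients are not too large. But each step has length $\eta/\sqrt t$, so $|g_t|+|g_{t+1}|\ge\eta/\sqrt t$ and they are not too small. Hence
\begin{gather*}
\norm{g_{1:T}}\le\eta\sqrt{2+\log T},\\
s_T=\sum_{t\le T}\frac{|g_t|}{\sqrt t}\ge\frac\eta2(\log T-1),
\end{gather*}
and \eqref{bock} fails for large $T$. For a fixed such $T$, continuity extends the failure to small positive $\beta_1=\beta_2$.

For realistic $\beta_2$ this argument breaks down, because the steps have no minimum length. If Adam lands very near the optimum, it may rest there for a long time. Our main task is to show that such rests cannot take up almost all of its time.

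\section{Counterexamples with probability one}

We abbreviate $x_1\triangleq1-\beta_1$, $x_2\triangleq1-\beta_2$, and
\begin{gather*}
p_t\triangleq\beta_1\lambda_m^{t-1},\qquad q_t\triangleq1-\beta_1\lambda_g^{t-1}\in[x_1,1],\\
r_t\triangleq\sqrt{v_t},\qquad u_t\triangleq m_t/r_t .
\end{gather*}
Then $\theta_t=\theta_{t-1}-\alpha_tu_t$, where the deterministic factor $\alpha_t\asymp1/\sqrt t$ absorbs the bias corrections. We will often use
\begin{equation}\label{lag}
\frac1{t-k}\le\frac{k+1}{t}\qquad(0\le k<t).
\end{equation}
The first two lemmas concern a single coordinate.

\medskip
\textbf{Lemma 1.} \textit{The following hold for any gradient sequence.}

\textit{(a) We have $m_t=\sum_{k<t}w_{t,k}\,g_{t-k}$, with deterministic weights such that $w_{t,0}\ge x_1$ and $0\le w_{t,k}\le C\rho^k$ for some $\rho<\sqrt{\beta_2}$. There is a deterministic $U$ with $|u_t|\le U$, and}
\begin{equation}\label{move}
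|\theta_{t-1}-\theta_{t-1-k}|\le C(k+1)^{3/2}/\sqrt t\quad(0\le k<t).
\end{equation}

\textit{(b) $s_T\asymp\sum_{t\le T}r_t/\sqrt t$, and $\sum_{t\le T}v_t\le\norm{g_{1:T}}^2$.}

\textit{(c) If $\norm{g_{1:T}}^2=O(\log T)$ and $\sum_{t\le T}\log(\sqrt t\,r_t)\ge-CT$ for all $T$, then the coordinate is logarithmic.}

\begin{proof}
(a) The weights are $w_{t,k}=q_{t-k}\,p_{t-k+1}\cdots p_t\le\beta_1^k\lambda_m^{k(k+1)/2}$, so $\rho$ exists by \eqref{standing}. Since $r_t\ge\sqrt{x_2}\,\beta_2^{k/2}|g_{t-k}|$, the terms of $u_t$ are dominated by a convergent geometric series. Adding up $k$ steps and using \eqref{lag} gives \eqref{move}.

(b) The bias corrections lie between positive constants, so $s_T\asymp\sum_{t\le T} m_t^2/(\sqrt t\,r_t)$. The upper bound follows from $m_t^2\le U^2r_t^2$. For the lower bound, the relations $r_t\ge\sqrt{\beta_2}\,r_{t-1}$ and $g_t=(m_t-p_tm_{t-1})/q_t$ give
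\[
r_t-\sqrt{\beta_2}\,r_{t-1}\le\frac{g_t^2}{r_t}\le C\left(\frac{m_t^2}{r_t}+\frac{m_{t-1}^2}{r_{t-1}}\right),
\]
where the last term is absent if $t=1$. Divide by $\sqrt t$ and sum. The left-hand side becomes at least $(1-\sqrt{\beta_2})\sum_{t\le T}r_t/\sqrt t$. The claim about $v_t$ comes from summing line 4.

(c) By the inequality of arithmetic and geometric means, $\sum_{t\le T}\sqrt t\,r_t\ge cT$ for all $T$. Summation by parts gives $\sum_{t\le T}r_t/\sqrt t\ge c\log T$. Then (b) and Cauchy--Schwarz give
\[
c\log T\le s_T\le C\sqrt{\log T}\,\norm{g_{1:T}}\le C\log T.\qedhere
\]
\end{proof}

The next lemma is the core of the paper. If $r_t$ is much smaller than the learning rate, then Adam magnifies any uncertainty in $g_t$ into a much larger uncertainty in $\theta_t$, and hence in the next gradient. Bounded gradients cannot be magnified for ever, so $r_t$ cannot be that small on average.

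\medskip
\textbf{Lemma 2.} \textit{Let $\mathcal G_t$ be increasing $\sigma$-fields, and let $g_1,\dots,g_{t-1}$, a scale $\sigma_t\ge0$ and a point $z_t$ be $\mathcal G_t$-measurable. Let $\delta_t\in(0,\frac12]$ be deterministic and non-increasing. Suppose that $|g_t|\le\sigma_t$ and that, when $\sigma_t>0$, every interval $I$ satisfies}
\begin{equation}\label{spread}
\Prob(g_t\in I\mid\mathcal G_t)\le\sqrt{|I|/(\delta_t\sigma_t)}.
\end{equation}
\textit{Then almost surely $\theta_t\ne\theta_{t-1}$ for all $t$. Further, let $E$ be the event that $\sigma_t$ is bounded, that $\sigma_t>0$ infinitely often, and that for some $\mu>0$}
\begin{equation}\label{feedback}
\sigma_{t+1}\ge\mu\,|\theta_t-z_t|\quad\text{for all large }t.
\end{equation}
\textit{Almost surely on $E$, for all $T$,}
\begin{equation}\label{geo}
\sum_{t\le T}\log(\sqrt t\,r_t)\ge-C\,T\log(1/\delta_T).
\end{equation}

\begin{proof}
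Given $\mathcal G_t$, the gradient $g_t$ is either $0$ or has no atoms. As $m_1\ne0$ and $p_t>0$, induction gives $m_t\ne0$ almost surely, which is the first claim.

\textit{(i) One step.} Fix $t\ge2$ and condition on $\mathcal G_t$, with $\sigma=\sigma_t>0$. Put $q=q_t$, $P=p_tm_{t-1}$, $A=\beta_2v_{t-1}>0$ and $\bar r=\sqrt{A+x_2\sigma^2}$. As a function of $g=g_t\in[-\sigma,\sigma]$,
\[
u_t=\frac{P+qg}{\sqrt{A+x_2g^2}},\qquad
\frac{du_t}{dg}=\frac{qA-x_2Pg}{(A+x_2g^2)^{3/2}} .
\]
Let $0<\varepsilon\le\frac12$. We remove at most four intervals from $[-\sigma,\sigma]$.

First remove the set where $|qA-x_2Pg|<\varepsilon qA$. If it is not empty then $x_2|P|\sigma\ge qA/2$, so its length is at most $4\varepsilon\sigma$. At most two intervals remain, and on each of them $u_t$ is monotone, with slope of size at least $\varepsilon qA/\bar r^3$. From each, remove the set where
\[
|\theta_t-z_t|<\varepsilon^2\alpha_t\,qA\sigma/\bar r^3,
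\]
which is an interval of length at most $2\varepsilon\sigma$. Lastly remove $(-\varepsilon\sigma,\varepsilon\sigma)$, outside which $r_t\ge\varepsilon\bar r$.

For all remaining $g$ we have $|\theta_t-z_t|\ge\varepsilon^5\alpha_tqA\sigma/r_t^3$. By \eqref{spread}, the removed set has probability at most $8\sqrt{\varepsilon/\delta_t}$. Define
\[
Y_t\triangleq\frac{|\theta_t-z_t|\;r_t^3}{\delta_t^5\,\alpha_t\,q_t\,\beta_2v_{t-1}\,\sigma_t},
\]
with $Y_t\triangleq1$ if $\sigma_t=0$. Taking $\varepsilon=\delta_ty^{1/5}$, we find that $\Prob(Y_t<y\mid\mathcal G_t)\le8y^{1/10}$ for $0<y\le1$. Therefore
\[
\E\big[Y_t^{-1/20}\mid\mathcal G_t\big]\le1+\int_1^\infty8s^{-2}\,ds=9 .
\]

\textit{(ii) Many steps.} The product $\prod_{t=2}^T(Y_t^{-1/20}/9)$ is a non-negative supermartingale, so it is almost surely bounded. Hence every $Y_t$ is positive and $\sum_{t=2}^T\log Y_t\ge-CT$.

On $E$, choose $t_0\ge2$ such that $\sigma_{t_0}>0$ and \eqref{feedback} holds from $t_0$ on. Because $Y_t>0$, induction gives $\sigma_t>0$ for all $t\ge t_0$, and for those $t$
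\[
Y_t\le\frac{C}{\delta_t^5}\cdot\frac{\sigma_{t+1}}{\sigma_t}\cdot\frac{v_t}{v_{t-1}}\cdot\sqrt t\,r_t .
\]
Take logarithms and sum. The two middle factors telescope, and $\sigma_{T+1}$ and $v_T$ are bounded above, so \eqref{geo} follows.
\end{proof}

We now turn to \textit{noiseless linear regression} with minibatches of any fixed size $B\ge1$:
\[
f_t(\theta)=\frac1{2B}\sum_{j=1}^B(a_{t,j}\cdot\theta-a_{t,j}\cdot\theta^*)^2 .
\]
The inputs $a_{t,j}\in\mathbb R^d$ are independent draws from a law with bounded support and a bounded density. We assume at least one of the following.
\begin{itemize}
\item[(S)] The law is unchanged when the sign of any one coordinate is flipped, as for uniform inputs on a centred cube or ball.
\item[(L)] $\beta_2$ exceeds a threshold in $(0,1)$, found in the Appendix, that depends only on the law, $B$ and $\beta_1$.
\end{itemize}

Put $e_t\triangleq\theta_t-\theta^*$ and $H_t\triangleq B^{-1}\sum_ja_{t,j}a_{t,j}^\top$, so that $g_t=H_te_{t-1}$. Let $D$ bound the operator norms of the $H_t$, let $\bar H\triangleq\E H_t$, which is positive definite, and let $\mathcal F_t\triangleq\sigma(H_1,\dots,H_t)$.

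For every fixed $e\ne0$, coordinate $i$ and interval $I$,
\begin{equation}\label{ball}
\Prob\big((H_te)_i\in I\big)\le C\sqrt{|I|/\norm e}.
\end{equation}
To see this, scale $e$ to unit length and condition on all inputs but one, $a$. The event implies $|Q(a)|\le B|I|/2$, where $Q(a)=a_i(a\cdot e)-y$ for some number $y$. The quadratic coefficients of $Q$ form a unit vector, so $\sup_K|Q|\ge c$ on a fixed cube $K$ containing the support. The Brudnyi--Ganzburg inequality \cite{bg} states that
\[
\sup_K|Q|\le(4d\,|K|/|S|)^2\sup_S|Q|
\]
for any quadratic $Q$ and any $S\subset K$ of positive volume $|S|$. So the event confines $a$ to a set of volume at most $C\sqrt{|I|}$, proving \eqref{ball}.

We also need to know that Adam moves towards $\theta^*$ on average. The calculation is deferred to the Appendix.

\medskip
\textbf{Lemma 3.} \textit{Under (S) or (L), there are an integer $n\ge2$ and deterministic $c,C$ such that for all $t>n$}
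\[
\E\big[(\bar He_{t-n})\cdot u_t\mid\mathcal F_{t-n}\big]\ge c\,\norm{e_{t-n}}-C/\sqrt t .
\]

\textbf{Result 1.} \textit{Run Algorithm \ref{alg} on noiseless linear regression under (S) or (L), with any $\eta>0$ and any $\theta_0\ne\theta^*$. Almost surely the iterates are bounded, every coordinate is logarithmic, and the regret satisfies}
\[
R_T\triangleq\sum_{t\le T}\big(f_t(\theta_{t-1})-f_t(\theta^*)\big)\asymp\log T .
\]

\begin{proof}
\textit{(i) Upper bound.} Let $\Phi(e)\triangleq(e\cdot\bar He)^{3/2}$. Its gradient is $3(e\cdot\bar He)^{1/2}\bar He$, and its Hessian has norm at most $C\norm e$. For $t>n$ put $\ell_t\triangleq\norm{e_{t-n}}$. Both $e_{t-1}$ and $e_t$ lie within $C/\sqrt t$ of $e_{t-n}$, so
\[
\Phi(e_t)-\Phi(e_{t-1})\le-\alpha_t\nabla\Phi(e_{t-n})\cdot u_t+\frac{C\ell_t}{t}+\frac C{t^{3/2}} .
\]
Multiply by $\sqrt t$, and split the first term on the right into its conditional mean given $\mathcal F_{t-n}$ and a remainder $X_t$. Apply Lemma 3, and absorb the terms $C\ell_t/\sqrt t$ by Young's inequality. With deterministic constants, we get
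\begin{equation}\label{lyap}
\sqrt t\,\big(\Phi(e_t)-\Phi(e_{t-1})\big)\le-c\,\ell_t^2+C/t+X_t,
\end{equation}
where $X_t$ is $\mathcal F_t$-measurable, $\E[X_t\mid\mathcal F_{t-n}]=0$, and $|X_t|\le C\ell_t^2$.

We use \eqref{lyap} twice. First divide it by $\sqrt t$, take expectations and sum. As $\Phi\ge0$ and $\sum t^{-3/2}<\infty$, we get $\sum\E\,\ell_t^2/\sqrt t<\infty$, and so $\sum\ell_t^2/\sqrt t<\infty$ almost surely. By \eqref{lyap} the positive increments of $\Phi(e_t)$ are then summable. Thus $e_t$ is bounded, and $\sum\Phi(e_t)/\sqrt t<\infty$.

Now sum \eqref{lyap} as it stands. By summation by parts and the last fact, the left-hand side is bounded below. Writing $\Lambda_T\triangleq\sum_{n<t\le T}\ell_t^2$, we obtain
\[
c\,\Lambda_T\le C\log T+\sum_{n<t\le T}X_t .
\]
Grouping the times by their residue modulo $n$ splits the last sum into $n$ martingales. Each has predictable quadratic variation at most $C\sum_{n<t\le T}\ell_t^4\le C\Lambda_T$. A square-integrable martingale $M$ almost surely converges where $\langle M\rangle_\infty<\infty$, and is $o(\langle M\rangle)$ elsewhere \cite[Ch.~12]{williams}. So the last sum is $O(1)+o(\Lambda_T)$, and
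\begin{equation}\label{upper}
\sum_{t\le T}\norm{g_t}^2\le D^2\sum_{t\le T}\norm{e_{t-1}}^2=O(\log T).
\end{equation}

\textit{(ii) Lower bound.} By \eqref{ball}, $g_{1,i}\neq0$ almost surely. Apply Lemma 2 to coordinate $i$ with $\mathcal G_t=\mathcal F_{t-1}$, $\sigma_t=D\norm{e_{t-1}}$ and $z_t=\theta_i^*$. Condition \eqref{spread} holds with a constant $\delta_t$ by \eqref{ball}, and \eqref{feedback} holds with $\mu=D$. The scales are bounded by (i). Two consecutive scales cannot both vanish, because $\theta_t\ne\theta_{t-1}$. So $E$ has probability one. By \eqref{geo}, \eqref{upper} and Lemma 1(c), the coordinate is logarithmic.

Finally, the $t$-th term of $R_T$ is $\frac12e_{t-1}\cdot H_te_{t-1}$, which lies between $\norm{g_t}^2/(2D)$ and $D\norm{e_{t-1}}^2/2$.
\end{proof}

\section{Counterexamples in whole-batch learning}

Now fix one twice continuously differentiable loss $f$, which need not be convex. Put $h_t\triangleq\nabla f(\theta_{t-1})$, and let line 2 of Algorithm~\ref{alg} deliver
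\[
g_{t,i}=\xi_{t,i}\,h_{t,i},\qquad\xi_{t,i}\in[\tfrac12,\tfrac32].
\]
The factors $\xi_{t,i}$ represent relative errors, and $\xi\equiv1$ is exact whole-batch learning.

We call a trajectory \textit{regular} if it is bounded and each of its limit points $\theta^\circ$ has a neighbourhood in which
\begin{equation}\label{loj}
|f(\theta)-f(\theta^\circ)|\le C\norm{\nabla f(\theta)}^2 .
\end{equation}
This \L ojasiewicz inequality holds at non-critical points, and at critical points with invertible Hessian. It also holds at those zero-loss minima of an over-parameterized least-squares model where the Jacobian has full row rank. Boundedness is assumed in \cite{kb,bock} as well.

\medskip
\textbf{Lemma 4.} \textit{On a regular trajectory, $\norm{h_t}\le C/\sqrt t$ for all $t$, and in every coordinate}
\begin{equation}\label{square}
r_t\le C/\sqrt t\quad\text{and}\quad s_T\ge c\,\norm{g_{1:T}}^2 .
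\end{equation}

\begin{proof}
\textit{(i) Descent.} The gradient of $f$ is Lipschitz on a ball containing the trajectory, so $\norm{h_{t-k}-h_t}\le C(k+1)^{3/2}/\sqrt t$ by \eqref{move}. In each coordinate, Lemma 1(a) and the triangle inequality then give
\[
m_t=W_th_t+O(t^{-1/2}),\qquad r_t\le\tfrac32|h_t|+O(t^{-1/2}),
\]
where $W_t=\sum_kw_{t,k}\,\xi_{t-k}\ge x_1/2$. If $\sqrt t\,|h_t|$ exceeds a large constant, it follows that $h_tu_t\ge x_1|h_t|/8$. Otherwise we use $|u_t|\le U$. In both cases $h_tu_t\ge c|h_t|-C/\sqrt t$. Sum over the coordinates and put $F_t\triangleq f(\theta_{t-1})$. Taylor's theorem gives
\begin{equation}\label{descent}
F_{t+1}\le F_t-c\,\norm{h_t}/\sqrt t+C/t .
\end{equation}

\textit{(ii) Convergence.} Cover the compact set of limit points by finitely many neighbourhoods as in \eqref{loj}, and let $V$ be the set of values of $f$ at their centres. For large $t$ we have $\operatorname{dist}(F_t,V)\le C\norm{h_t}^2$. So, given a compact interval disjoint from $V$, every sufficiently late step starting in it lowers $F_t$ by at least $c/\sqrt t$. Since $F_{t+1}-F_t\to0$, the bounded sequence $F_t$ can neither stay in such an interval nor cross it upwards infinitely often. It therefore converges to a point of $V$, which we may take to be $0$.

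\textit{(iii) Rate.} Put $y_t\triangleq tF_t$. For large $t$, we have
\begin{equation}\label{y}
y_{t+1}\le y_t-c\sqrt t\,\norm{h_t}+C,\quad\sqrt t\,\norm{h_t}\ge c\sqrt{|y_t|}.
\end{equation}
Thus $y_t$ never rises by more than $C$, and it falls by at least $1$ whenever $|y_t|$ is large. So it is bounded above. If it took a sufficiently negative value at a late time, then it would tend to $-\infty$, and so would its increments. That is impossible, because $y_t/t\to0$. So $y_t$ is bounded, and the first inequality in \eqref{y} bounds $\sqrt t\,\norm{h_t}$.

Line 4 and \eqref{lag} now give $v_t\le C/t$. Consequently $r_t/\sqrt t\ge c\,v_t\ge c\,x_2g_t^2$, and Lemma 1(b) completes \eqref{square}.
\end{proof}

If $f$ is strongly convex with a Lipschitz gradient, then step (i) needs no boundedness assumption. In that case \eqref{descent} itself bounds $F_t$, and every trajectory is regular.

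By \eqref{square}, $s_T$ grows at least like the \textit{square} of the norm in Bock's conjecture. So on a regular trajectory
\begin{equation}\label{criterion}
\sum_t\norm{g_t}^2=\infty\ \Rightarrow\ \frac{s_{T,i}}{\norm{g_{1:T,i}}}\to\infty\ \text{ for some }i.
\end{equation}
To use this fact, we count the times at which Adam is not resting.

\medskip
\textbf{Lemma 5.} \textit{Suppose the trajectory is bounded and the Hessian of $f$ is invertible at every critical point. Then there is a set of times $\mathcal A\ni1$ with the following properties. Let $N_T$ count its elements up to $T$, and let $k_t\ge0$ be the time from its latest element in $[1,t]$ to $t$. Then}
\begin{gather}
\sqrt t\,r_{t,i}\le C\exp(-c\,k_t)\quad\text{for all }t,i,\label{rest}\\
\sum_TN_T/T^2=\infty\ \Rightarrow\ \sum_t\norm{g_t}^2=\infty.\label{count}
\end{gather}

\begin{proof}
Let $\mathcal A$ consist of $1$ and all $t\ge2$ with $\norm{u_t}+\norm{u_{t-1}}>\varepsilon$. If $t\notin\mathcal A$, then in each coordinate
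\[
|g_t|\le(|m_t|+|m_{t-1}|)/x_1\le C\varepsilon\,r_t,
\]
and so $(1-C\varepsilon^2)v_t\le\beta_2v_{t-1}$. Fix $\varepsilon$ so small that this implies $r_t\le\kappa\,r_{t-1}$ with $\kappa<1$. By \eqref{square} and \eqref{lag}, $\sqrt t\,r_t\le C\kappa^{k_t}\sqrt{k_t+1}$, which proves \eqref{rest}.

As $h_t\to0$, the iterates approach a finite set of critical points. The Hessian is invertible there and the steps tend to $0$, so for large $t$
\begin{equation}\label{expand}
\norm{h_{t+1}-h_t}\ge c\,\norm{\theta_t-\theta_{t-1}}\ge c\,\norm{u_t}/\sqrt t .
\end{equation}
Hence $1/t\le C(\norm{g_{t-1}}^2+\norm{g_t}^2+\norm{g_{t+1}}^2)$ for large $t\in\mathcal A$. Since $\sum_{t\in\mathcal A}1/t=\sum_TN_T/(T(T+1))$, we get \eqref{count}.
\end{proof}

\textbf{Result 2.} \textit{Let the $\xi_{t,i}$ be independent and uniform on $[1-\delta_t,1+\delta_t]$, where $\delta_t\in(0,\frac12]$ is non-increasing. The following hold almost surely.}

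\textit{(a) Suppose $\delta_t$ is constant, however small, and the trajectory is regular. Then every coordinate for which $\liminf_t|\partial_i^2f(\theta_t)|>0$ and $g_{t,i}$ is not eventually zero is logarithmic.}

\textit{(b) Suppose only that $\sum_t1/(t\log(1/\delta_t))=\infty$, as with $\delta_t=(t+1)^{-100}$. Suppose also that the trajectory is bounded, and that at each critical point the Hessian of $f$ is invertible and has no zero on its diagonal. Then $s_{T,i}/\norm{g_{1:T,i}}\to\infty$ for some $i$.}

\begin{proof}
Fix $i$. Let $\mathcal G_t$ be generated by all the errors before time $t$, together with $\xi_{t,j}$ for $j\ne i$. With $\sigma_t=2|h_{t,i}|$, the probability in \eqref{spread} is at most $\min\{1,|I|/(\delta_t\sigma_t)\}$, so \eqref{spread} holds.

Given $\mathcal G_t$, the point $\theta_t$ lies on a known segment of length $2U\alpha_t$ parallel to the $i$-th axis. Let $z_t$ be the least $i$-th coordinate at which $|\partial_if|$ is minimal on that segment. Suppose the trajectory is bounded and $\liminf|\partial_i^2f(\theta_t)|>0$. By uniform continuity, $|\partial_i^2f|\ge\mu>0$ on the whole segment for large $t$. Then $\partial_if$ is monotone along it, so $|\partial_if(\theta_t)|\ge\mu|\theta_{t,i}-z_t|$, which gives \eqref{feedback}. If in addition $g_{t,i}$ is not eventually zero, Lemma 2 yields \eqref{geo}.

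(a) Lemma 4 gives $\norm{g_{1:T,i}}^2=O(\log T)$, so Lemma 1(c) applies.

(b) The iterates approach a finite set of critical points, so $\liminf|\partial_i^2f(\theta_t)|>0$ for every $i$. By \eqref{expand} and the first claim of Lemma 2, some coordinate of $g_t$ is not eventually zero. Comparing \eqref{geo} with \eqref{rest} in that coordinate gives
\[
\sum_{t\le T}k_t\le C\,T\log(1/\delta_T).
\]
The elements of $\mathcal A$ cut $[1,T]$ into $N_T$ blocks, and a block of length $b$ contributes $b(b-1)/2$ to this sum. By Cauchy--Schwarz the sum is at least $T^2/(2N_T)-T/2$. So $N_T\ge c\,T/\log(1/\delta_T)$, and we conclude by \eqref{count} and \eqref{criterion}.
\end{proof}

With no errors at all, the conjecture can survive only on trajectories that come closer to a critical point than any power of $1/t$.

\medskip
\textbf{Result 3.} \textit{Let $\xi\equiv1$, and assume the hypotheses of Lemma 5. Then either $s_{T,i}/\norm{g_{1:T,i}}\to\infty$ for some $i$, or, for every $b>0$, the set $\{t:\norm{g_t}\le t^{-b}\}$ has upper density $1$.}

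\begin{proof}
If the first alternative fails, then $\sum N_T/T^2<\infty$ by \eqref{criterion} and \eqref{count}. So $N_T=o(T/\log T)$ along a subsequence. For those $T$ and any fixed $M$, all but $o(T)$ of the times $t\le T$ have $k_t>M\log T$. At such times \eqref{rest} gives $\norm{g_t}\le CT^{-cM}$. Choose $M>b/c$.
\end{proof}

\section{Consequences for analyses of Adam}

The conjecture was meant to yield a regret bound (Theorem 4.1 of \cite{kb} and Theorem 4.4 of \cite{bock}) of the form
\begin{equation}\label{regret}
R_T\le C\sum_i\sqrt{T\,\widehat v_{T,i}}+C\sum_i\norm{g_{1:T,i}}+C,
\end{equation}
for convex losses with bounded iterates and gradients. Reddi et al.\ \cite{reddi} showed that Adam can have linear regret, using losses tailored to the hyperparameters. Result 1 refutes \eqref{regret} on a single problem, the same for all hyperparameters, on which Adam's average regret does go to zero. Indeed, $\sum_{t\le T}\sum_iv_{t,i}=O(\log T)$ by Lemma 1(b), so $T\sum_i\widehat v_{T,i}$ is bounded along a subsequence. There the right-hand side of \eqref{regret} is $O(\sqrt{\log T})$, while $R_T\asymp\log T$. Inserting the factor of Akrout and Tweed into the middle term restores exactly the right order.

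Stochastic gradient descent with the same learning rates does better on this problem. Once $\eta/\sqrt t\le1/D$, each of its steps multiplies $\E\norm{e_t}^2$ by at most $1-c/\sqrt t$, so its total regret is finite.

Persistent gradient noise, on the other hand, helps the conjecture. Under Bock's hypotheses, suppose that $T^{-1}\norm{g_{1:T}}^2\to\nu^2\in(0,\infty)$ in some coordinate. Then
\[
m_t^2/r_t\le|g_t|/\sqrt{x_2}+Cp_tr_t,
\]
and the last term is summable. Cauchy--Schwarz and summation by parts give $\sum_{t\le T}|g_t|/\sqrt t\le(2\nu+o(1))\sqrt T$. As the bias corrections tend to $1$, we get $\limsup s_T/\norm{g_{1:T}}\le2/\sqrt{x_2}$, so \eqref{bock} holds for all large $T$. The failures in Results 1 and 2 arise because the gradients can vanish at the optimum, so that their size is set by Adam's own steps.

That Adam oscillates near minima is well known for constant learning rates \cite{bw,mwe,cohen}. The closest rigorous studies we know of are those of Fong and Yang \cite{fy}, who prove that the second moment pushes the dynamics back towards the edge of stability in several settings, and of Loh et al.\ \cite{loh}, who trap RMSProp on quadratics in a region whose size is proportional to the learning rate. The feedback behind our results is the same one. What we add is an almost-sure lower bound on the cumulative size of the oscillations, with a matching upper bound, for the decaying learning rate of the original algorithm. For that learning rate, Shi et al.\ \cite{shi} and Zhang et al.\ \cite{zhang} bound the smallest gradient norm up to time $T$ by $O(\log T/\sqrt T)$, under a strong growth condition and for large $\beta_2$. Their losses are more general than ours, but their rates are upper bounds only, and so cannot decide whether \eqref{bock} holds.

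Our results have three limitations. First, they are asymptotic. A ratio that grows like $\sqrt{\log T}$ may take far longer than any training run to pass the constant in \eqref{bock}. Second, they concern Adam without a stabilizer $\epsilon$ in line 6. For fixed data the first $T$ iterates are continuous at $\epsilon=0$, so any one violation persists for all small $\epsilon>0$, but we claim the growth rates only for $\epsilon=0$. Third, for exact whole-batch gradients we have proved only the dichotomy in Result 3. We do not know whether its second alternative is confined to a null set of starting points.

\section{Conclusion}

The factor $\sqrt{\log T}$ that repairs Bock's conjecture is needed with probability one, even in noiseless linear regression.

\section*{Appendix}

Here we prove Lemma 3 by comparing Adam's update with the one it would make if its parameters were frozen. This device underlies the Adam vector field of Dereich and Jentzen \cite{dj}. The helpful role of symmetric noise is known from \cite{sym}, and the concentration of $v_t$ for large $\beta_2$ from \cite{zhang}.

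Fix $t>n\ge2$, condition on $\mathcal F_{t-n}$, and put $e=e_{t-n}$. We may assume $e\ne0$. The vectors $\tilde g_k\triangleq H_{t-k}e$, for $0\le k<n$, are independent and identically distributed. Define, element-wise,
\[
\tilde m\triangleq\sum_{k<n}w_{t,k}\,\tilde g_k,\quad
\tilde r^2\triangleq x_2\sum_{k<n}\beta_2^k\,\tilde g_k^2,\quad
\tilde u\triangleq\tilde m/\tilde r .
\]
As in Lemma 1(a), each coordinate of $\tilde u$ is bounded by $U$. We first show that
\begin{equation}\label{frozen}
(\bar He)\cdot\E\,\tilde u\ge c_0\norm e
\end{equation}
for all large $n$, where $c_0>0$ does not depend on $n$, $t$ or $e$. Since $\tilde u$ is unchanged by positive scaling of $e$, we may take $\norm e=1$ for this purpose.

\textit{Case (S).} Here $\bar H$ is diagonal. In coordinate $i$, write $\tilde g_k=b+N$ with $b=(H_{t-k})_{ii}\,e_i$. Flipping the $i$-th sign of every input in that minibatch fixes $b$ and negates $N$. Also $\tilde g_k/\tilde r=\psi(b+N)$, where
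\[
\psi(y)=y\Big/\sqrt{A+x_2\beta_2^k\,y^2}
\]
and $A$, which is almost surely positive, depends only on the other minibatches. As $\psi$ is odd,
\[
\E[\tilde g_k/\tilde r]=\tfrac12\,\E\big[\psi(N+b)-\psi(N-b)\big].
\]
As $\psi$ is increasing, $e_i\,\E[\tilde g_k/\tilde r]\ge0$ for every $k$.

For $k=0$ we can say more. Almost surely $|N\pm b|\le D$, and on $[-D,D]$ we have $\psi'\ge A/D^3$. Moreover $\E A\ge x_2\beta_2(\bar H_{ii}e_i)^2$, and $A$ is independent of $b$. So $e_i\,\E[\tilde g_0/\tilde r]\ge c\,e_i^4$. Since $w_{t,0}\ge x_1$ and $\sum_ie_i^4\ge1/d$, we obtain \eqref{frozen}.

\textit{Case (L).} In this case our constants depend only on the input law, $B$ and $\beta_1$. Take $\beta_2\ge\beta_1$, and $n$ so large that $\beta_2^{2n}\le x_2$. In coordinate $i$, put $\nu^2\triangleq\E\,\tilde g_0^2$, which lies in $[c,D^2]$ by \eqref{ball}. From $w_{t,k}\le\beta_1^k$ we get $|\tilde m|\le C$ and $|\tilde u|\le C/\sqrt{x_2}$. Adding the variance of $\tilde r^2$ to its squared bias gives
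\[
\E(\tilde r^2-\nu^2)^2\le2D^4x_2 .
\]
So the event $\tilde r<\nu/2$ has probability at most $Cx_2$. Outside it, $|\tilde u-\tilde m/\nu|\le C|\tilde r^2-\nu^2|$. Therefore $\E|\tilde u-\tilde m/\nu|\le C\sqrt{x_2}$. Because $\E\,\tilde m=(\bar He)_i\sum_{k<n}w_{t,k}$, summing over the coordinates gives
\[
(\bar He)\cdot\E\,\tilde u\ge x_1\norm{\bar He}^2/D-C\sqrt{x_2}.
\]
This proves \eqref{frozen} once $x_2$ is small enough, and that requirement defines the threshold in (L).

\textit{Unfreezing.} Now fix all the hyperparameters and let $e$ have any length. By \eqref{move}, for $0\le k<t$,
\[
\norm{g_{t-k}-H_{t-k}e}\le C\big((k+1)^{3/2}+n^{3/2}\big)/\sqrt t .
\]
The terms $H_{t-k}e$ with $k\ge n$, which $\tilde m$ and $\tilde r$ omit, have norm at most $D\norm e$. So by Lemma 1(a) and the triangle inequality, in each coordinate
\begin{gather*}
|m_t-\tilde m|+|r_t-\tilde r|\le\varepsilon\norm e,\\
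\text{where}\quad\varepsilon\triangleq C\left(\beta_2^{n/2}+\frac{n^{3/2}}{\sqrt t\,\norm e}\right)
\end{gather*}
and $C$ does not depend on $n$. It follows that
\[
|u_t-\tilde u|=\frac{|u_t(\tilde r-r_t)+m_t-\tilde m|}{\tilde r}\le\frac{C\varepsilon\norm e}{|\tilde g_0|}.
\]
We use this bound when $|\tilde g_0|\ge\sqrt\varepsilon\,\norm e$. The opposite event has probability at most $C\varepsilon^{1/4}$ by \eqref{ball}, and there we use $|u_t-\tilde u|\le2U$. Thus $\E|u_t-\tilde u|\le C\varepsilon^{1/4}$ whenever $\varepsilon\le1$.

Choose first $n$ and then $M$ so large that $\sqrt t\,\norm e\ge M$ implies $\E\norm{u_t-\tilde u}\le c_0/(2D)$. For such $e$, \eqref{frozen} gives $(\bar He)\cdot\E\,u_t\ge c_0\norm e/2$. If instead $\sqrt t\,\norm e<M$, the inequality of Lemma 3 holds with a large enough $C$, because $u_t$ is bounded. \hfill$\square$

\end{document}
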